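\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}

\title{A Short Proof that One Adaptive Newton Step\\ Reaches Statistical Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Mokhtari and Ribeiro that one Newton step restores
statistical accuracy after a training set is enlarged. The theorem places two
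conditions on the new sample size. We show that the second alone suffices, with
its constants unchanged, because it already forces the warm start to be within
$1/144$ of the optimal value. The proof consists of one identity between empirical
risks and Taylor's formula on a ball. It uses no Newton decrement, no Lipschitz
constant for the gradients, and no concentration of gradients. Like the original
proof, it uses standard self-concordance of the regularized risk. An example shows
that the theorem must be read in this way: it is false if only the individual
losses are assumed to be self-concordant.
\end{abstract}

\section{Introduction}\label{sec_intro}

Adaptive sample size methods solve an empirical risk minimization (ERM) problem
through a sequence of smaller ones, each of which supplies a warm start for the
next \cite{starting,firstorder}. The Ada Newton method of Mokhtari and Ribeiro
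\cite{source}, see also \cite{nips}, spends a single Newton step on each problem.
Related second order schemes include Newton continuation \cite{dyna}, truncated
Hessians \cite{ktan}, inexact damped steps \cite{dance}, and quasi-Newton updates
\cite{adaqn}.

The main result on Ada Newton, \cite[Theorem 1]{source}, says that the single step
is enough. Its proof, which is also the basis of the analysis in \cite{ktan}, has
four parts:
\begin{itemize}
\item[\bf(i)] A bound on the Newton decrement of the warm start. This takes
Lipschitz gradients, uniform concentration of gradients, and a separate condition
on the sample size.
\item[\bf(ii)] A bound on the norms of the regularized minimizers.
\item[\bf(iii)] A bound on the suboptimality of the warm start, which relies on (ii).
\item[\bf(iv)] A passage from suboptimality to decrement and back, using quoted
theorems that compare the two and show that the decrement converges quadratically.
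\end{itemize}

In this paper we remove (i) and (ii) and replace (iii) and (iv) by short direct
arguments (Section \ref{sec_convergence}). The key remark concerns the bound $B$
in (iii). If $V_m\geq V_n$ are the old and new statistical accuracies, then
$B\geq V_m$, and the theorem assumes $144B^2\leq V_n$. Hence $B\leq 1/144$, and a
point with so small a suboptimality is automatically in the region of quadratic
convergence. The resulting theorem has the original conclusion under fewer
hypotheses (Section \ref{sec_ada_newton}).

One hypothesis needs care. In \cite{source} each loss is assumed self-concordant,
the regularized risk is inferred to be self-concordant, and only the latter
property is then used, with the standard constant. Averaging does not preserve
that constant. We therefore assume the property of the risk directly, and we show
that the statement is false with the hypothesis on individual losses alone
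(Section \ref{sec_example}).

Several ingredients are borrowed. The value of $B$ and the split into old and new
samples come from \cite{source}. That small suboptimality localizes a point of a
self-concordant function is classical \cite[Section 4.1]{nesterov}, as is the
estimate of a Newton step under a Lipschitz Hessian \cite[Section 1.2]{nesterov}.
The closest argument we know is that of Jin and Mokhtari \cite{adaqn}, who localize
a warm start through its suboptimality and measure distance with the Hessian at the
minimizer, as we do. Their result concerns several BFGS steps on smooth, strongly
convex losses and does not contain the theorem proved here.

\section{Empirical risk minimization}\label{sec_erm}

We work in the setting of \cite{source}. The loss $f(\bw,z)$ is convex and three
times continuously differentiable in $\bw\in\R^p$, and the expected loss
$L(\bw):=\E[f(\bw,Z)]$ has a minimizer $\bw^*$. Independent copies $z_1,z_2,\dots$
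of $Z$ define the empirical losses $L_k(\bw):=(1/k)\sum_{i=1}^k f(\bw,z_i)$. Fix
$\delta\in(0,1)$. The statistical accuracies are positive nonincreasing constants
$V_k$ such that, for each $k$,
\begin{equation}\label{eq_accuracy}
  \sup_{\bw}|L_k(\bw)-L(\bw)|\leq V_k
  \qquad\text{with probability at least } 1-\delta .
\end{equation}
For a constant $c>0$, the regularized risk is
\begin{equation}\label{eq_risk}
  R_k(\bw):=L_k(\bw)+\frac{cV_k}{2}\|\bw\|^2 .
\end{equation}
It is strongly convex, and we write $\bw_k^*$ for its minimizer. A point $\bw$
reaches statistical accuracy for $R_k$ if $R_k(\bw)-R_k(\bw_k^*)\leq V_k$.

\section{Ada Newton}\label{sec_ada_newton}

Given a point $\bw_m$ that reaches statistical accuracy for $R_m$, Ada Newton
enlarges the sample to size $n>m$ and sets
\begin{equation}\label{eq_step}
  \bw_n:=\bw_m-\nabla^2R_n(\bw_m)^{-1}\nabla R_n(\bw_m).
\end{equation}
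The admissible sizes $n$ are described by the quantity
\begin{equation}\label{eq_B}
  B:=V_m+\frac{2(n-m)}{n}(V_{n-m}+V_m)
       +(V_m-V_n)\Big(2+\frac c2\|\bw^*\|^2\Big).
\end{equation}

\begin{theorem}\label{thm_main}
Let $n>m$ and suppose that $R_n$ is standard self-concordant (Assumption
\ref{ass_sc}). Let $\bw_m$ be any point, possibly depending on the samples, with
$R_m(\bw_m)-R_m(\bw_m^*)\leq V_m$. If
\begin{equation}\label{eq_cond}
  144B^2\leq V_n,
\end{equation}
then with probability at least $1-2\delta$ the point $\bw_n$ in \eqref{eq_step}
satisfies
\begin{equation}\label{eq_conclusion}
  R_n(\bw_n)-R_n(\bw_n^*)\leq V_n .
\end{equation}
\end{theorem}

\begin{proof} The proof occupies Section \ref{sec_convergence}. \end{proof}

Condition \eqref{eq_cond} is exactly the second condition of
\cite[Theorem 1]{source}, and \eqref{eq_conclusion} is its conclusion. That theorem
has three further hypotheses, none of which is needed. They are that the gradients
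$\nabla f(\cdot,z)$ are $M$-Lipschitz, that
\begin{equation}\label{eq_grad}
  \sup_{\bw}\|\nabla L_k(\bw)-\nabla L(\bw)\|\leq V_k^{1/2}
  \qquad\text{with high probability,}
\end{equation}
and that
\begin{equation}\label{eq_old}
  \left(\frac{2(M+cV_m)V_m}{cV_n}\right)^{1/2}+\frac{2(n-m)}{n\sqrt c}
  +\frac{\big((2+\sqrt2)\sqrt c+c\|\bw^*\|\big)(V_m-V_n)}{\sqrt{cV_n}}
  \leq\frac14 .
\end{equation}
Because of \eqref{eq_old}, the guarantee for doubling the sample in
\cite[Proposition 2]{source} asks for $c>64(\sqrt M+2)^2$. Now any $c>0$ will do
once $V_n$ is small.

\begin{proposition}\label{prop_double}
If $n=2m$ and $V_m\leq 2V_n$, then \eqref{eq_cond} holds whenever
$36(16+c\|\bw^*\|^2)^2V_n\leq1$.
\end{proposition}

\begin{proof}
Here $B=3V_m+(V_m-V_n)(2+c\|\bw^*\|^2/2)\leq(16+c\|\bw^*\|^2)V_n/2$.
\end{proof}

\section{Convergence Analysis}\label{sec_convergence}

Beyond the setting of Section \ref{sec_erm}, we use one assumption.

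\begin{assumption}\label{ass_sc}
The function $F=R_n$ is standard self-concordant, that is,
\begin{equation}\label{eq_sc}
  |D^3F(\bw)[\bu,\bu,\bu]|\leq 2\big(\bu^T\nabla^2F(\bw)\bu\big)^{3/2}
  \qquad\text{for all } \bw,\bu\in\R^p .
\end{equation}
\end{assumption}

The operator norm of a symmetric trilinear form is attained at three equal unit
vectors. (This standard fact of linear algebra is reproved as Lemma
\ref{lem_banach} in the Appendix.) Thus \eqref{eq_sc} gives
\begin{equation}\label{eq_norm}
  \|D^3F(\bw)\|\leq 2\|\nabla^2F(\bw)\|^{3/2}.
\end{equation}

We first bound the suboptimality of the warm start. The idea is that weakening the
regularizer is the same as taking a convex combination of $R_m$ and $L_m$.

\begin{proposition}\label{prop_warm}
If $R_m(\bw_m)-R_m(\bw_m^*)\leq V_m$, then $R_n(\bw_m)-R_n(\bw_n^*)\leq B$ with
probability at least $1-2\delta$.
\end{proposition}

\begin{proof}
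Let $\tilde L$ be the average loss of the $n-m$ new samples. By
\eqref{eq_accuracy}, with probability at least $1-2\delta$ both $|L_m-L|\leq V_m$
and $|\tilde L-L|\leq V_{n-m}$ hold on all of $\R^p$. We work on this event. With
$\theta:=1-V_n/V_m\in[0,1)$ we have the identity
\begin{equation}\label{eq_identity}
  R_n=(1-\theta)R_m+\theta L_m+\frac{n-m}{n}(\tilde L-L_m).
\end{equation}
The suboptimality $\Delta(F):=F(\bw_m)-\inf F$ is subadditive and positively
homogeneous in $F$, so we may treat the three terms separately. The hypothesis is
$\Delta(R_m)\leq V_m$, and the uniform bounds give
$\Delta(\tilde L-L_m)\leq2(V_{n-m}+V_m)$. Finally, $\inf L_m\geq L(\bw^*)-V_m$ and
\[
  L_m(\bw_m)\leq R_m(\bw_m)\leq R_m(\bw^*)+V_m
  \leq L(\bw^*)+\Big(2+\frac c2\|\bw^*\|^2\Big)V_m .
\]
Since $\theta V_m=V_m-V_n$, we obtain
\[
  \Delta(R_n)\leq(1-\theta)V_m+\theta\Big(3+\frac c2\|\bw^*\|^2\Big)V_m
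  +\frac{2(n-m)}{n}(V_{n-m}+V_m)=B. \qedhere
\]
\end{proof}

Next we show that a Newton step squares any suboptimality of at most $1/144$.

\begin{proposition}\label{prop_newton}
Let $F:\R^p\to\R$ be strongly convex and standard self-concordant, with $\min F=0$.
If $F(\bx)\leq1/144$, then $\bx^+:=\bx-\nabla^2F(\bx)^{-1}\nabla F(\bx)$ satisfies
$F(\bx^+)\leq144F(\bx)^2$.
\end{proposition}

\begin{proof}
Write $\bH:=\nabla^2F$. The hypotheses and the Newton step are invariant under
affine changes of variable, so we may assume that the minimizer is $\mathbf 0$ and
that $\bH(\mathbf 0)=\bI$. Let $U$ be the ball $\|\by\|\leq1/7$.

We claim that $\|D^3F\|<4$ on $U$. Otherwise take a point $\by\in U$ of least norm
with $\|D^3F(\by)\|\geq4$. Integrating from $\mathbf 0$ to $\by$ gives
$\|\bH(\by)\|\leq1+4/7$, and then \eqref{eq_norm} gives the contradiction
$\|D^3F(\by)\|\leq2(11/7)^{3/2}<4$.

Thus $\bH$ is $4$-Lipschitz on $U$, and by Taylor's formula
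$|F(\by)-\frac12\|\by\|^2|\leq\frac46\|\by\|^3\leq\frac1{10}\|\by\|^2$ there. Hence
\begin{equation}\label{eq_ball}
  \bH(\by)\succeq\tfrac37\bI
  \qquad\text{and}\qquad
  \tfrac25\|\by\|^2\leq F(\by)\leq\tfrac35\|\by\|^2
  \qquad\text{for }\by\in U.
\end{equation}
In particular $F\geq2/245>1/144$ on the boundary of $U$, and by convexity also
outside $U$. Therefore $\bx\in U$. As $\nabla F(\bx)=\int_0^1\bH(t\bx)\bx\,dt$,
\[
  \|\bx^+\|=\Big\|\bH(\bx)^{-1}\int_0^1\big(\bH(\bx)-\bH(t\bx)\big)\bx\,dt\Big\|
  \leq\tfrac73\cdot2\|\bx\|^2\leq5\|\bx\|^2<\tfrac17 .
\]
So \eqref{eq_ball} applies to both $\bx^+$ and $\bx$, and
\[
  F(\bx^+)\leq15\|\bx\|^4\leq15\big(\tfrac52F(\bx)\big)^2\leq144F(\bx)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
By \eqref{eq_B} and \eqref{eq_cond}, $144B^2\leq V_n\leq V_m\leq B$, so
$B\leq1/144$. On the event of Proposition \ref{prop_warm}, we may therefore apply
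Proposition \ref{prop_newton} to $F=R_n-R_n(\bw_n^*)$ and $\bx=\bw_m$. It gives
$R_n(\bw_n)-R_n(\bw_n^*)\leq144B^2\leq V_n$.
\end{proof}

\section{Example}\label{sec_example}

This section is not used in the proof of Theorem \ref{thm_main}. It explains why
self-concordance has to be a hypothesis on the risk. Inequality \eqref{eq_sc} is
preserved by sums but not by the factor $1/n$, and the other hypotheses of
\cite{source} do not make up for this.

\begin{proposition}\label{prop_example}
For every $\delta\in(0,1)$ there are a problem in dimension one, sample sizes
$n=4m$, and a point $w_m$ with the following properties. Every loss is convex and
standard self-concordant, and its derivative is Lipschitz with $M=1$. For each $k$,
the bounds \eqref{eq_accuracy} and \eqref{eq_grad} hold with probability at least
$1-\delta$, with $V_k$ proportional to $1/\sqrt k$. Conditions \eqref{eq_cond} and
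\eqref{eq_old} hold. Yet, with probability at least $1-\delta$, the point $w_m$
reaches statistical accuracy for $R_m$ and \eqref{eq_conclusion} fails.
\end{proposition}

\begin{proof} The construction is in Section \ref{app_example}. \end{proof}

With hypotheses on individual losses only, Theorem \ref{thm_main} still applies
after rescaling, as in Zhang and Xiao \cite{disco}. Suppose each loss satisfies
\eqref{eq_sc} and has an $M$-Lipschitz gradient, where $M>0$. Then
$|D^3f[\bu,\bu,\bu]|\leq2\sqrt M\,\|\bu\|\,\bu^T\nabla^2f\,\bu$. Averaging this
and using $cV_n\|\bu\|^2\leq\bu^T\nabla^2R_n\bu$ shows that $\kappa R_n$ satisfies
\eqref{eq_sc} for $\kappa=M/(cV_n)$. Multiplying $f$ and every $V_k$ by $\kappa$
leaves the step \eqref{eq_step} unchanged. Hence \eqref{eq_conclusion} holds with
probability at least $1-2\delta$ provided that $144\kappa B^2\leq V_n$.

\section{Discussions}

The two conditions in \cite{source} were designed for two tasks. Condition
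\eqref{eq_old} puts the warm start in the region of quadratic convergence, and
\eqref{eq_cond} makes the squared error small enough. The proof is shorter because
\eqref{eq_cond} does both. The four parts listed in Section \ref{sec_intro} change
as follows:
\begin{itemize}
\item[\bf(i)] No decrement is estimated, so $M$, \eqref{eq_grad} and \eqref{eq_old}
disappear. This also avoids a step in \cite[Section 7.1]{source} where
$V_{n-m}^{1/2}+V_m^{1/2}$ is replaced in an upper bound by the smaller quantity
$2V_n^{1/2}$.
\item[\bf(ii)] The norms of $\bw_m^*$ and $\bw_n^*$ never enter.
\item[\bf(iii)] The bound $B$ is read off term by term from \eqref{eq_identity}.
Only two of the high probability events of the original proof are used.
\item[\bf(iv)] Function values are controlled by Taylor's formula on one ball. No
convergence theorem for self-concordant functions is quoted.
\end{itemize}

The limitation is Assumption \ref{ass_sc}. When it has to be obtained by rescaling,
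the factor $\kappa$ grows as $V_n$ decreases, and a large sample no longer ensures
that the condition for doubling is met.

\section{Appendix}

\subsection{Symmetric trilinear forms}

The following fact is due to Banach \cite{banach}. It also underlies the classical
theory of self-concordance \cite{nn}, and hence the theorems quoted in
\cite{source}. We include a version of the usual argument for completeness.

\begin{lemma}\label{lem_banach}
For a symmetric trilinear form $A$ on $\R^p$, the maximum $\nu$ of
$|A[\bu,\bv,\bh]|$ over unit vectors is attained with $\bu=\bv=\bh$.
\end{lemma}

\begin{proof}
Choose a maximizing triple with $\|\bu+\bv+\bh\|$ largest, and suppose that two of
its vectors differ, say $\bu\neq\bv$. The symmetric matrix
$\bS=A[\cdot,\cdot,\bh]$ has norm at most $\nu$, and $\bv^T\bS\bu=\sigma\nu$ for a
sign $\sigma$. Equality in Cauchy--Schwarz gives $\bS\bu=\sigma\nu\bv$ and
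$\bS\bv=\sigma\nu\bu$. Write $\bu+\bv=t\bs$ with $0\leq t<2$ and $\|\bs\|=1$,
taking $\bs=\bu$ if $t=0$. Then $\bS\bs=\pm\nu\bs$, so $(\bs,\bs,\bh)$ and
$(-\bs,-\bs,\bh)$ are also maximizing triples. One of their sums has squared norm
$5+4|\bs^T\bh|>\|t\bs+\bh\|^2$, a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{prop_example}}\label{app_example}

We choose the parameters in the order $c,q,T,m$.

\emph{A Newton step that misses.}
Let $g(t):=\int_0^t\arctan s\,ds$. This function is even, $|g'|\leq\pi/2$, and
$g''(t)=1/(1+t^2)\in(0,1]$. It is standard self-concordant because
$|g'''(t)|=2|t|/(1+t^2)^2\leq2g''(t)^{3/2}$. Put $\mu:=\pi/8$ and
\[
  G_j(w):=g(w-2)+j\mu w^2/2,\qquad j=1,2.
\]
The minimizer of $G_2$ is $w=1$. From this point the Newton step for $G_1$ leads to
$y=1+\pi/(4+\pi)\in(1,2)$. Since $G_1'$ is strictly convex on $(-\infty,2]$,
\[
  G_1'(y)>G_1'(1)+G_1''(1)(y-1)=0 .
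\]
Also $G_1'(1)<0$. So the minimizer of $G_1$ lies in $(1,y)$, and
$\eta:=G_1(y)-\min G_1>0$. Fix $c>\max\{196,\mu/\eta\}$.

\emph{The learning problem.}
Let $Z$ equal $0$ with probability $q\in(0,1)$ and each of $\pm T$ with probability
$(1-q)/2$. Set
\[
  f(w,z):=g(w-2-z),\qquad n:=4m,\qquad
  V_k:=\frac{q\mu}{c}\sqrt{\frac nk},\qquad w_m:=1 .
\]
The losses have the required properties, and $w^*=2$ by symmetry. Conditions
\eqref{eq_cond} and \eqref{eq_old} do not depend on $T$ or $m$. Both $B$ and $V_n$
are fixed positive multiples of $q$, so \eqref{eq_cond} holds for small $q$. As
$q\to0$, the left side of \eqref{eq_old} tends to $7/(2\sqrt c)<1/4$. Fix $q$ so
that both conditions hold.

\emph{The uniform bounds.}
Let $e_k$ be the $\ell_1$ distance between the law of $Z$ and the empirical law of
$k$ samples. Each of the three frequencies has variance at most $1/(4k)$, so
$\E[e_k]\leq3/(2\sqrt k)$. Since $|f(w,z)-f(w,0)|\leq\pi T/2$, on all of $\R$ we have
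\begin{equation}\label{eq_ek}
  |L_k-L|\leq\pi Te_k/2,\qquad |L_k'-L'|\leq\pi e_k/2,\qquad |L_k''-L''|\leq e_k .
\end{equation}
For fixed $T$, Markov's inequality bounds the failure probabilities in
\eqref{eq_accuracy} and \eqref{eq_grad} by $O(n^{-1/2})$ and $O(n^{-1/4})$,
uniformly in $k$. Both are below $\delta$ when $m$ is large.

\emph{Failure of the conclusion.}
As $T\to\infty$, the function
\[
  L'(w)-qg'(w-2)=\frac{1-q}{2}\big(\arctan(w-2-T)+\arctan(w-2+T)\big)
\]
tends to zero in $C^1[0,2]$. Recall that $cV_m=2q\mu$ and $cV_n=q\mu$. By
\eqref{eq_ek}, taking $T$ and then $m$ large makes $R_m'/q$ and $R_n'/q$ as close
as we like to $G_2'$ and $G_1'$ in $C^1[0,2]$, with probability at least
$1-\delta$. The functions $G_j'$ have positive derivatives and vanish inside
$(0,2)$. Hence the minimizers and the Newton iterate depend continuously on such
perturbations, and so do the suboptimalities, which are integrals of the first
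derivatives. Consequently
\[
  \frac{R_m(w_m)-R_m(w_m^*)}{q}
  \qquad\text{and}\qquad
  \frac{R_n(w_n)-R_n(w_n^*)}{q}
\]
are as close as we like to $0$ and $\eta$, respectively. The claim follows because
$V_m/q=2\mu/c>0$ and $V_n/q=\mu/c<\eta$. \qed

\end{document}
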